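\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title{\bf\Large The $2/\pi$ barrier for increasing-Hessian orderings
beyond the skew-elliptical family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract} For skew-elliptical vectors with finite variances and a
common location, the sufficient conditions of Yin (2023) for increasing-Hessian orderings
compare only the first two moments $m$ and $M$ about the location. We ask for which $\rho$
these conditions can remain sufficient in some family of distributions, of any form, that
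realizes all moments with $m'M^{-1}m<\rho$. For each of seven increasing-Hessian orders,
every $\rho>2/\pi$ is impossible in large dimension, while the skew-normal family attains
$2/\pi$. For the increasing convex order in dimension $n$, the optimal $\rho$ is
$2/\pi+1/(\pi n)+O(n^{-2})$, and it exceeds the best skew-elliptical value by an amount of
exact order $n^{-2}$. For the same order, the fixed-dimensional marginals of asymptotically
optimal families converge to skew-normal laws.

\section{Introduction}

Stochastic orders are easiest to apply when they can be read off from a few parameters; see
M\"uller and Stoyan (2002) and Shaked and Shanthikumar (2007) for the general theory. The
Hessian and increasing-Hessian orders are well suited to this purpose, because an
interpolation identity often reduces them to inequalities between vectors and matrices.

For normal vectors this approach was developed by Houdr\'e et al.\ (1998), M\"uller (2001)
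and Arlotto and Scarsini (2009). It was carried over to elliptical vectors by Yin (2021), to
skew-normal matrices by Pu, Balakrishnan and Yin (2022), to scale-shape mixtures of
skew-normal vectors by Amiri and Balakrishnan (2022), and to location-scale mixtures of
elliptical vectors by Pu, Zhang and Yin (2023). Jourdain and Pag\`es (2024) and Gu\'eant
(2026) study the convex order for Gaussian mixtures.

The work closest to ours is Yin (2023), on skew-elliptical vectors. Its Theorem 3.6 has a
notable feature. Up to constant factors, the skewness vector and the scale matrix are the
first moment $m$ and the second moment $M$ about the location. The theorem therefore says
that $m$ can be raised \emph{with $M$ held fixed} while the vector increases stochastically.
In dimension one this is a general property of skew-symmetric families with ordered skewing
functions (Azzalini and Regoli (2012)). The price is a restriction on the skewness.
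Probability laws exist whenever $m'M^{-1}m\le1$, but a skew-normal law has
$m'M^{-1}m<2/\pi$, and an $n$-dimensional skew-elliptical law has $m'M^{-1}m<\rho_{n+1}$,
where
\begin{equation}\label{rho}
\rho_d=\frac{d\,\Gamma(d/2)^2}{\pi\,\Gamma((d+1)/2)^2}
=\frac2\pi+\frac1{\pi d}+O(d^{-2}).
\end{equation}
One may hope that another family satisfies the same theorem on a much larger set
$\{m'M^{-1}m<\rho\}$. The papers above treat given families, and we know of no earlier bound
that applies to all families.

We prove three results on this question. First, for each of the seven increasing-Hessian
orders in Theorem 3.6(1)--(7) of Yin (2023), every $\rho>2/\pi$ is impossible once $n$ is
large, even if only vectors with the same $M$ are compared (Theorem \ref{T1}). No density,
symmetry or continuity in the parameters is assumed. Second, for the increasing convex order
the skew-elliptical value $\rho_{n+1}$ can be beaten, but the best possible gain is of exact
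order $n^{-2}$ (Theorem \ref{T2}). Third, for that order the skew-normal family is the only
one that reaches $2/\pi$ in all dimensions and is closed under marginalization
(Theorem \ref{T3} and Corollary \ref{C1}).

Section 2 sets up the problem and prepares a comparison lemma and some inequalities on
spheres. The three results are proved in Section 3, and Section 4 lists what remains open.

\section{Preliminaries}

Inequalities between vectors are componentwise, $|\cdot|$ is the Euclidean norm, and $e_i$ is
the $i$th unit vector. We write $A\preceq B$ (respectively $A\prec B$) if $B-A$ is positive
semi-definite (respectively positive definite). All random vectors have finite second
moments. If $V$ is uniform on the unit sphere $S^{d-1}\subset\R^d$, then
$\rho_d=d(E|V_1|)^2$.

\subsection{Skew-elliptical distributions and moment families}

Let $(U_0,U')'=RV$ be a spherical vector in $\R^{n+1}$ with radius $R$, and let
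$\Omega\succ\delta\delta'$. The skew-elliptical vector of Branco and Dey (2001) is
\begin{equation}\label{SE}
X=\mu+\delta|U_0|+(\Omega-\delta\delta')^{1/2}U .
\end{equation}
This is the form behind the moment formulas (2.6)--(2.7) of Yin (2023), where $\delta$ is
written $\delta_w$. A standard normal $(U_0,U')'$ gives the skew-normal law of Azzalini and
Dalla Valle (1996). The location is only a translation, so we set $\mu=0$. Then
$EX=E|U_0|\,\delta$ and $EXX'=E(U_0^2)\,\Omega$.

\medskip\noindent{\bf Definition 2.1.} For $\rho>0$ let
$\mathcal D_n(\rho)=\{(m,M):m\in\R^n,\ M\succ0,\ m'M^{-1}m<\rho\}$. A \emph{moment family of
range $\rho$} is any collection of random vectors $X_{m,M}$, $(m,M)\in\mathcal D_n(\rho)$,
such that $EX_{m,M}=m$ and $EX_{m,M}X_{m,M}'=M$.
\medskip

For a fixed law of $R$, the vectors \eqref{SE} form a moment family of range
\[
\frac{(E|U_0|)^2}{EU_0^2}=\rho_{n+1}\frac{(ER)^2}{ER^2}\le\rho_{n+1}.
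\]
The bound is approached as $R$ concentrates at a point. The skew-normal family has range
$2/\pi$.

\subsection{Stochastic orderings}

Let $\mathbb H$ be a closed convex cone of symmetric matrices. The corresponding
increasing-Hessian order requires $Ef(X)\le Ef(Y)$ for all $f\in C^2$ with $\nabla f\ge0$
whose Hessian $H_f$ is bounded and takes values in $\mathbb H$. The orders
\[
\le_{st},\quad\le_{icx},\quad\le_{ism},\quad\le_{idcx},\quad\le_{iccx},\quad\le_{icop},
\quad\le_{icp}
\]
correspond, in turn, to all symmetric matrices, the positive semi-definite ones, those with
nonnegative off-diagonal entries, those with nonnegative entries, those with nonnegative
diagonal, the copositive ones, and the completely positive ones. The last cone consists of
the finite sums of matrices $aa'$ with $a\ge0$. It is contained in the other six, so
\emph{each of the seven orders implies $\le_{icp}$}. Restricting to bounded Hessians only
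strengthens an impossibility result. For $\le_{st}$ and $\le_{icx}$ it gives the usual
orders, by a standard approximation; compare Denuit and M\"uller (2002).

We use the following form of the theorem of Strassen (1965): if $X\le_{icx}Y$, then $X$ and
$Y$ can be coupled so that $E[Y\mid X]\ge X$. If also $EX=EY$, then $E[Y\mid X]=X$, and so
$Ef(X)\le Ef(Y)$ for every convex $f$.

\medskip\noindent{\bf Definition 2.2.} A moment family is \emph{icx-monotone} if
$m\le m^*$ and $M\preceq M^*$ imply $X_{m,M}\le_{icx}X_{m^*,M^*}$. We write $\rho_n^*$ for
the supremum of the ranges of icx-monotone families in $\R^n$.
\medskip

This is the property that Theorem 3.6(2) of Yin (2023) asserts for skew-elliptical families.

\subsection{A comparison lemma for signed generators}

Let $\Lambda$ be an orthogonally invariant signed measure on $\R^{n+1}\setminus\{0\}$ of
total mass one, such that $|\Lambda|$ has finite moments of all orders. Write
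$y=(y_0,\dots,y_n)'$. For $\Omega\succ\delta\delta'$, let $P_{\delta,\Omega}$ be the image of
$2\cdot1_{\{y_0>0\}}\Lambda$ under the $n\times(n+1)$ matrix
$A=[\,\delta\ \ (\Omega-\delta\delta')^{1/2}\,]$. Put
\[
\gamma(y)=\frac1{|S^n|}\int_{|z|>|y|}|z|^{1-n}\,\Lambda(dz),
\]
where $|S^n|$ is the area of the sphere. The next lemma is the usual interpolation argument.
It extends Corollary 2.1 of Yin (2023) to signed $\Lambda$.

\begin{lemma}\label{Lcomp}
Suppose that $\gamma\ge0$. Let $f\in C^2$ have bounded Hessian; this is not needed if
$\Lambda$ has compact support. If $(\delta^*-\delta)'\nabla f\ge0$ and
$\tr\{(\Omega^*-\Omega)H_f\}\ge0$ everywhere, then
$\int f\,dP_{\delta,\Omega}\le\int f\,dP_{\delta^*,\Omega^*}$.
\end{lemma}

\noindent{\bf Proof.} The divergence theorem on each ball gives
$\int y_iF\,d\Lambda=\int\partial_iF\,\gamma\,dy$ when $F\in C^1$ has a gradient of
polynomial growth. The parameter set is convex. Join the two parameters by a segment, and let
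$A_s$, $0\le s\le1$, be the corresponding matrices. The first column of $\dot A_s$ is
$\delta^*-\delta$, and $\dot A_sA_s'+A_s\dot A_s'=\Omega^*-\Omega$. Let $\chi$ be a smooth
distribution function with compactly supported derivative. Then
\begin{align*}
\frac d{ds}\int\chi(y_0)f(A_sy)\,\Lambda(dy)
=\int\Big[&\chi'(y_0)(\delta^*-\delta)'\nabla f(A_sy)\\
&+\tfrac12\chi(y_0)\tr\{(\Omega^*-\Omega)H_f(A_sy)\}\Big]\gamma(y)\,dy\ \ge0 .
\end{align*}
Integrate over $s$ and let $\chi\to1_{(0,\infty)}$. $\hfill\square$

\medskip
In particular, the skew-normal family is icx-monotone, and for fixed $M$ it increases with
$m$ in all seven orders.

\subsection{Spherical caps and a Stein operator}

Fix $d\ge2$ and let $V$ be uniform on $S^{d-1}$. The density of $V_1$ is proportional to
$\varphi(y)=(1-y^2)^{(d-3)/2}$. For $-1\le\tau<1$ let $V^\tau$ be $V$ conditioned on
$V_1\ge\tau$, and let $V^1=e_1$. Put $a_j(\tau)=E(V_1^\tau)^j$ and, for $\tau>-1$,
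\[
F_d(\tau)=\frac{2d\,a_2(\tau)-1}{d\,a_1(\tau)^2}.
\]
The constant $2/\pi$ comes from the following extremal property of the hemisphere.

\begin{lemma}\label{Lcap}
The function $F_d$ decreases on $(-1,0]$ and increases on $[0,1]$. Consequently
\begin{equation}\label{cap}
d\,a_1(\tau)^2\le\rho_d\,(2d\,a_2(\tau)-1),\qquad -1\le\tau\le1 .
\end{equation}
Moreover, $\lim_{d\to\infty}F_d(x/\sqrt d)>\pi/2$ for every real $x\ne0$.
\end{lemma}

\noindent{\bf Proof.} Integrating the derivative of $(y-\tau)(1-y^2)^{(d-1)/2}$ over
$[\tau,1]$ gives $da_2-1=(d-1)\tau a_1$. Also $a_j'=\eta\,(a_j-\tau^j)$, where $\eta>0$ is
the hazard rate of $V_1$. Hence, on $(-1,1)$,
\begin{align*}
F_d'&=\frac{2\eta}{da_1^3}\big[d(a_2-\tau^2)a_1-(2da_2-1)(a_1-\tau)\big]\\
&=\frac{2\eta\,\tau}{da_1^3}\big[d(a_2-a_1^2)+a_1(a_1-\tau)\big].
\end{align*}
The last bracket is positive, and $F_d(0)=1/\rho_d$. This proves the monotonicity and
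\eqref{cap}; the end points follow by continuity.

The variables $\sqrt d\,V_1$ converge in law to a standard normal $Z$ and have bounded fourth
moments. Let $u(x)$ be the Mills ratio, so that $u'=xu-1$, $E[Z\mid Z>x]=1/u$ and
$E[Z^2\mid Z>x]=1+x/u$. Then $F_d(x/\sqrt d)\to u^2+2xu$. This limit equals $\pi/2$ at $x=0$,
and its derivative $2x(u^2+xu-1)=2xu^2\operatorname{Var}(Z\mid Z>x)$ has the sign of $x$.
$\hfill\square$

\medskip
Let $\mathcal G$ be the class of nonnegative $C^2$ functions $g(w,b)$ on $\R^2$ with bounded
gradient. With $r=\sqrt{w^2+b^2}$ and $c=w/r$, define
\begin{equation}\label{A}
\mathcal Ag=(d-1)wg+wb\,g_b-b^2g_w=r\big[(d-1)c\,g-(1-c^2)\,\partial_cg\big],
\end{equation}
where $\partial_c$ is taken at fixed $r$. The bracket is the Stein operator of the law of
$V_1$.

Call a random vector $X$ in $\R^{d+3}$ \emph{axially symmetric} if its law is invariant under
the orthogonal maps that fix $e_1$. For such an $X$, put $b_j=|(X_2,\dots,X_j)|$ and
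\begin{gather*}
W_\alpha=X_1\cos\alpha-X_{d+3}\sin\alpha,\qquad T_\alpha=X_1\sin\alpha+X_{d+3}\cos\alpha,\\
J_g(\alpha)=E[T_\alpha\,g(W_\alpha,b_{d+2})].
\end{gather*}

\begin{lemma}\label{Ltrans}
For axially symmetric $X$ and $g\in\mathcal G$, we have $J_g(0)=0$ and
$(d-1)J_g'(0)=E\,\mathcal Ag(X_1,b_d)$.
\end{lemma}

\noindent{\bf Proof.} The first claim follows by changing the sign of $X_{d+3}$. By dominated
convergence,
\[
J_g'(0)=E\big[X_1g(X_1,b_{d+2})-X_{d+3}^2\,g_w(X_1,b_{d+2})\big].
\]
Condition on $X_1=w$ and $b_{d+3}=s$. The case $s=0$ is trivial. For $s>0$, the variables
$b_d$ and $b_{d+2}$ have densities $C_1b^{d-2}(s^2-b^2)^{1/2}$ and $C_2b^d(s^2-b^2)^{-1/2}$
on $(0,s)$, and $X_{d+3}^2=s^2-b_{d+2}^2$. Thus, for $h\in C^1$,
\begin{align*}
E[(d-1)h(b_d)+b_dh'(b_d)]&=(C_1/C_2)\,Eh(b_{d+2}),\\
E[b_d^2h(b_d)]&=(C_1/C_2)\,E[X_{d+3}^2h(b_{d+2})].
\end{align*}
The first line is an integration by parts, and $h=1$ in it gives $C_1/C_2=d-1$. Take
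$h=wg(w,\cdot)$ in the first line and $h=g_w(w,\cdot)$ in the second, and subtract.
$\hfill\square$

\medskip
We next solve a Stein equation, in the manner of Stein (1986), to turn \eqref{cap} into a
single test function.

\begin{lemma}\label{Lcert}
There exist $g^\circ\in\mathcal G$ and $C<\infty$, depending only on $d$, such that every
axially symmetric $X$ with $EXX'=I$ satisfies
\[
J_{g^\circ}(\alpha)\le\frac{\sqrt{\rho_d}-EX_1}{d-1}\,\alpha+C\alpha^2,
\qquad 0\le\alpha\le\pi/3 .
\]
\end{lemma}

\noindent{\bf Proof.} Let
\[
q=\sqrt{\rho_d}\Big(w^2+\frac12-\frac{r^2}{2d}\Big)-w,
\]
and write $q_r(c)$ for its value at $w=rc$. For $r>0$ and $|c|<1$ define
\[
g_1=r^{-1}(1-c^2)^{-(d-1)/2}\int_c^1q_r(y)\varphi(y)\,dy .
\]
By \eqref{A}, $\mathcal Ag_1=q$. Also $g_1\ge0$, because \eqref{cap} gives
\[
Eq_r(V_1^c)=\frac{\sqrt{\rho_d}}2\Big(1+r^2\,\frac{2da_2-1}d\Big)-ra_1
\ge\frac{\sqrt{\rho_d}}2\Big(1-\frac{ra_1}{\sqrt{\rho_d}}\Big)^2 .
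\]
The substitution $y=1-(1-c)s$ shows that $g_1=r^{-1}h_0(c)+h_1(c)+rh_2(c)$, with each $h_j$
smooth on $(-1,1]$.

Note that $q\ge0$ if $c\le-1/2$, and also if $r$ is at most some $r_0>0$. Choose smooth
nondecreasing functions $\chi(c)$ and $\zeta(r)$ with values in $[0,1]$ as follows: $\chi$
vanishes near $-1$ and equals $1$ on $[-1/2,1]$, while $\zeta$ vanishes near $0$ and equals
$1$ on $[r_0,\infty)$. Put $g^\circ=\zeta\chi g_1$. Then $g^\circ\in\mathcal G$, its second
derivatives are bounded by $C/r$, and
\[
\mathcal Ag^\circ=\zeta\chi q-r\zeta(1-c^2)\chi'g_1\le\zeta\chi q\le q .
\]
Since $Eq(X_1,b_d)=\sqrt{\rho_d}-EX_1$, Lemma \ref{Ltrans} gives the required bound on
$J_{g^\circ}'(0)$.

The second derivative of $T_\alpha g^\circ(W_\alpha,b_{d+2})$ in $\alpha$ is
$-T_\alpha g^\circ-3T_\alpha W_\alpha g^\circ_w+T_\alpha^3g^\circ_{ww}$. As
$T_\alpha\cos\alpha=X_{d+3}+W_\alpha\sin\alpha$, its modulus on $[0,\pi/3]$ is at most
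\[
C(1+|X|^2)\big(1+|X_{d+3}|/b_{d+2}\big),
\]
where $0/0=0$. Given $X_1$ and $b_{d+3}>0$, the ratio $|X_{d+3}|/b_{d+2}$ has a law that
depends only on $d$. Its mean is finite, by the density in the previous proof. The expectation
of the bound is therefore at most a constant, and Taylor's formula completes the proof.
$\hfill\square$

\section{Main results}

\subsection{Increasing-Hessian orderings}

The first theorem uses only the weakest of the seven orders and a single matrix $M$.

\begin{theorem}\label{T1}
Let $\rho>2/\pi$. For every sufficiently large $n$ there is an $n\times n$ matrix $M\succ0$
with the following property. No family $\{X_m:m'M^{-1}m<\rho\}$ with $EX_m=m$ and
$EX_mX_m'=M$ satisfies
\begin{equation}\label{mono}
m\le m^*\ \Longrightarrow\ X_m\le_{icp}X_{m^*}.
\end{equation}
The same holds with $\le_{st}$, $\le_{icx}$, $\le_{ism}$, $\le_{idcx}$, $\le_{iccx}$ or
$\le_{icop}$ in place of $\le_{icp}$. In all seven cases the constant $2/\pi$ is best
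possible.
\end{theorem}

We first examine what happens when only one coordinate of the mean changes.

\begin{lemma}\label{Lone}
Suppose that $(Z,T)\le_{icp}(Z^*,T^*)$, where $T,T^*$ are real and $Z,Z^*\in\R^p$ have the
same first and second moments.\\
(a) $Z\eqd Z^*$.\\
(b) If $G$ is $L$-Lipschitz and $\psi(z)=G(z)+L\sum_lz_l$, then
$E[T\psi(Z)_+]\le E[T^*\psi(Z^*)_+]$.\\
(c) If $(Z,T)\le_{icx}(Z^*,T^*)$, then $E[TG(Z)]\le E[T^*G(Z^*)]$ for every Lipschitz
$G\ge0$.
\end{lemma}

\noindent{\bf Proof.} (a) For $a\ge0$ we have $a'Z\le_{icx}a'Z^*$, with equal means. The
difference of the two stop-loss transforms is nonnegative. Its integral is half the difference
of the second moments, which is zero. So $a'Z\eqd a'Z^*$.

Let $\theta(x)=\log(1+e^x)$ and $Q(z)=\sum_{i\le j}\theta(z_i+z_j)$, so that
$EQ(Z)=EQ(Z^*)$. The matrices $(e_i+e_j)(e_i+e_j)'$, $i\le j$, form a basis of the symmetric
matrices. The coefficients of $H_Q$ in this basis are continuous and strictly positive, and so
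are the entries of $\nabla Q$. Hence, for $f\in C_c^\infty(\R^p)$ and large $C$, both functions
$CQ\pm f$ are increasing with completely positive Hessian. This gives $Ef(Z)=Ef(Z^*)$.

(b) Truncate $G$ between $\pm(N-L|z|)_+$, mollify, and let $N\to\infty$. These operations keep
the Lipschitz constant, so by dominated convergence we may assume $G\in C_c^\infty$. Then
$\nabla\psi\ge0$ and $H_\psi$ has compact support. For $\lambda,s>0$, the increasing function
$\theta(t+\lambda(\psi(z)-s))+CQ(z)$ has Hessian
\[
\theta''\begin{pmatrix}\lambda\nabla\psi\\1\end{pmatrix}
\begin{pmatrix}\lambda\nabla\psi\\1\end{pmatrix}'
+\begin{pmatrix}\lambda\theta'H_\psi+CH_Q&0\\0&0\end{pmatrix}.
\]
Since $0<\theta'<1$, this is completely positive for large $C$. By (a), the expectation of
\[
\theta\big(T+\lambda(\psi(Z)-s)\big)-\theta\big(\lambda(\psi(Z)-s)\big)
\]
is therefore at most the corresponding expectation for $(Z^*,T^*)$. This variable is bounded
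by $|T|$. Letting $\lambda\to\infty$ gives
$E[T1_{\{\psi(Z)>s\}}]\le E[T^*1_{\{\psi(Z^*)>s\}}]$ whenever $s$ is not an atom of $\psi(Z)$.
Now integrate over $s>0$.

(c) In Strassen's coupling, equality of the means gives $E[Z^*\mid Z,T]=Z$. Hence
$E|Z^*-Z|^2=E|Z^*|^2-E|Z|^2=0$. The claim follows from $E[T^*\mid Z,T]\ge T$.
$\hfill\square$

\medskip
The idea of the next proof is that a nearly singular $M$ turns the coordinatewise condition
\eqref{mono} into approximate monotonicity along many directions of a space of fixed
dimension.

\medskip\noindent{\bf Proof of Theorem \ref{T1}.} The skew-normal family shows that the
constant cannot be lowered, and the other six orders imply $\le_{icp}$. So only the first
assertion needs proof. Choose $d\ge2$ and $\kappa>0$ with $\rho_d<\kappa^2<\rho$, and put
$k=d+3$.

\emph{Step 1: an antisymmetric kernel.} For unit vectors $\xi\ne\pm\xi^*$ in $\R^k$, put
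\[
e=\frac{\xi+\xi^*}{|\xi+\xi^*|},\qquad v=\frac{\xi-\xi^*}{|\xi-\xi^*|},\qquad
K_0(\xi,\xi^*;y)=(v'y)\,g^\circ(e'y,b),
\]
where $b$ is the distance from $y$ to the plane spanned by $\xi$ and $\xi^*$. Exchanging $\xi$
and $\xi^*$ changes the sign of $K_0$.

Let $Y$ be any vector with $EY=\kappa\xi$ and $EYY'=I$. Rotate so that $\xi=e_1$. Let $X=OY$,
where $O$ is an independent uniformly distributed orthogonal map fixing $e_1$. Then $X$ is
axially symmetric, $EX_1=\kappa$ and $EXX'=I$. The average of $EK_0(\xi,\xi^*;Y)$ over all
$\xi^*$ at angle $2\alpha$ from $\xi$ equals
\[
EK_0(e_1,\ e_1\cos2\alpha-e_k\sin2\alpha;\ X)=J_{g^\circ}(\alpha).
\]
By Lemma \ref{Lcert}, this is at most a negative constant on some interval of small positive
$\alpha$. Neither the constant nor the interval depends on $Y$. Hence there is a nonnegative
$\omega\in C_c^\infty(-1,1)$ such that $K(\xi,\xi^*;y)=\omega(\xi'\xi^*)K_0(\xi,\xi^*;y)$
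satisfies $\int EK(\xi,\xi^*;Y)\,d\xi^*\le-2$ for all such $\xi$ and $Y$. Here $d\xi^*$ is the
uniform probability on the sphere, and $K=0$ where $\omega=0$.

The functions $\xi^*\mapsto K(\xi,\xi^*;y)/(1+|y|^2)$ are bounded and Lipschitz, uniformly in
$\xi$ and $y$. Approximating $d\xi^*$ by an empirical measure, we obtain unit vectors
$\xi_1,\dots,\xi_N$ such that, for every $i$,
\begin{equation}\label{neg}
\frac1N\sum_{j=1}^NEK(\xi_i,\xi_j;Y)\le-1
\quad\text{whenever }EY=\kappa\xi_i,\ EYY'=I .
\end{equation}

\emph{Step 2: the matrix $M$.} Call a pair $i<j$ an edge if $\omega(\xi_i'\xi_j)>0$. For each
edge, take the vectors $e,v$ of $(\xi_i,\xi_j)$ and an orthonormal basis
$u_1=e,u_2,\dots,u_{k-1}$ of $v^\perp$. Let $B_{ij}$ be the $(k+1)\times k$ matrix with rows
\[
u_1',\ \dots,\ u_{k-1}',\ -(u_1+\dots+u_{k-1})',\ v' .
\]
For large $n$, form an $n\times k$ matrix $B$ by stacking $I_k$, then all the $B_{ij}$, then
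zero rows. Let $D=\operatorname{diag}(0_k,I_{n-k})$ and
\[
M=BB'+\varepsilon^2D,\qquad m_i=\kappa B\xi_i,
\]
where $\varepsilon\in(0,1)$ will be chosen at the end. We have $m_i'M^{-1}m_i<\rho$, because
\[
M-\rho^{-1}m_im_i'=B(I-\rho^{-1}\kappa^2\xi_i\xi_i')B'+\varepsilon^2D\succ0 .
\]
Suppose that a family satisfying \eqref{mono} exists. Let $S=[\,I_k\ \ 0\,]$ and
$Y_i=SX_{m_i}$. Since $SB=I$ and $SD=0$, we get $EY_i=\kappa\xi_i$, $EY_iY_i'=I$ and
\begin{equation}\label{close}
E(X_{m_i}-BY_i)(X_{m_i}-BY_i)'=(I-BS)M(I-BS)'=\varepsilon^2D .
\end{equation}

\emph{Step 3: subvectors inherit \eqref{mono}.} Let $\mathcal I$ be a set of coordinates, and
let $m,m^*$ be parameters with $m_{\mathcal I}\le m^*_{\mathcal I}$. We claim that
$(X_m)_{\mathcal I}\le_{icp}(X_{m^*})_{\mathcal I}$. The parameter set is open and convex. Cut
the segment from $m$ to $m^*$ into pieces so short that the coordinate box spanned by each
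piece lies in this set, and cross each box one coordinate at a time. A move in a coordinate
outside $\mathcal I$, up or down, leaves the law of the subvector unchanged by
Lemma \ref{Lone}(a). A move in a coordinate of $\mathcal I$ is upward, so it increases the
subvector by \eqref{mono}. This proves the claim.

\emph{Step 4: summing over the edges.} Fix an edge, and let $\mathcal I$ index the rows of
$B_{ij}$. Then $(m_i-m_j)_{\mathcal I}=(0,\dots,0,\kappa|\xi_i-\xi_j|)'$. By Step 3,
Lemma \ref{Lone}(b) applies to $(Z,T)=(X_{m_j})_{\mathcal I}$ and
$(Z^*,T^*)=(X_{m_i})_{\mathcal I}$. Use it with
$G(z)=g^\circ(z_1,|(z_2,\dots,z_{k-1})|)$. At a point $(z,t)=B_{ij}y$ the coordinates of $z$
sum to zero, so $t\psi(z)_+=K_0(\xi_i,\xi_j;y)$. As $\psi_+$ is Lipschitz, \eqref{close} and
the Cauchy--Schwarz inequality give
\[
EK_0(\xi_i,\xi_j;Y_i)-EK_0(\xi_i,\xi_j;Y_j)\ge-C\varepsilon,
\]
with $C$ depending only on $d$. Multiply by $\omega(\xi_i'\xi_j)$, use antisymmetry, and sum
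over the edges. The result is
\[
\sum_{i,j=1}^NEK(\xi_i,\xi_j;Y_i)\ge-C\varepsilon N^2\max\omega .
\]
By \eqref{neg}, the left side is at most $-N^2$. This is a contradiction when
$C\varepsilon\max\omega<1$, a choice that does not depend on the family. $\hfill\square$

\begin{remark}\rm
The barrier needs both increasing test functions and several dimensions. The normal laws
$N(m,M-mm')$ have range $1$, and for fixed $m$ they satisfy the usual sufficient conditions
for all Hessian orders. For $n=1$, the laws on $\{\pm\sqrt M\}$ form an icx-monotone family of
range $1$. There is also no conflict with Pu, Zhang and Yin (2023): in their mixtures, $M$
changes with the skewness vector when the scale matrix is held fixed.
\end{remark}

\subsection{Increasing convex ordering in a fixed dimension}

The next theorem measures the possible gain over the skew-elliptical value $\rho_{n+1}$.

\begin{theorem}\label{T2}
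For every $n\ge5$,
\[
\Big(1+\frac1{80n^2}\Big)\rho_{n+1}\ \le\ \rho_n^*\ \le\ \rho_{n-3}
=\frac{\rho_{n+1}}{(1-n^{-2})(1-(n-2)^{-2})}.
\]
In particular, $\rho_n^*=2/\pi+1/(\pi n)+O(n^{-2})$, and $\rho_n^*-\rho_{n+1}$ is of exact
order $n^{-2}$. The lower bound comes from a family that satisfies the conclusion of
Lemma \ref{Lcomp} for all $f\in C^2$.
\end{theorem}

The upper bound rests on two lemmas. The first shows that monotonicity forces the family to
respect linear maps.

\begin{lemma}\label{Lequiv}
In an icx-monotone family with $n\ge3$, the law of $t'X_{m,M}$, $t\ne0$, depends only on the
pair $(t'm,t'Mt)$. In particular, $OX_{m,I}\eqd X_{Om,I}$ for every orthogonal matrix $O$.
\end{lemma}

\noindent{\bf Proof.} Use the parameters $\delta=m/\sqrt\rho$ and $\Sigma=M-\delta\delta'$.
They range freely over $\delta\in\R^n$ and $\Sigma\succ0$.

First fix $\delta$ and $t$, and let $\phi(\Sigma)=Ee^{it'X}$. If $\Sigma\preceq\Sigma^*$, the
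two vectors have equal means, so they are in convex order. The functions
$\frac12(t'x)^2\pm\cos(t'x+a)$ are convex for every real $a$. Therefore
\[
|\phi(\Sigma^*)-\phi(\Sigma)|\le\tfrac12\,t'(\Sigma^*-\Sigma)t .
\]
Suppose that $t'\Sigma_1t=t'\Sigma_2t$, and let $\Pi$ be the orthogonal projection onto
$t^\perp$. For $\varepsilon>0$ and large $L$, the matrix $\Sigma_1+\varepsilon tt'+L\Pi$
dominates both $\Sigma_1$ and $\Sigma_2$. Hence
$|\phi(\Sigma_1)-\phi(\Sigma_2)|\le\varepsilon|t|^4$. Let $\varepsilon\to0$ and apply this to
all multiples of $t$. We find that the law of $t'X$ depends on $\Sigma$ only through
$s=t'\Sigma t$.

Next let $t_1,t_2$ be linearly independent, with $t_1'\delta=t_2'\delta$. Choose $\Sigma$ with
$t_1'\Sigma t_1=t_2'\Sigma t_2=s$ and $t_1'\Sigma t_2=s-\varepsilon$. Then
$E(t_1'X-t_2'X)^2=2\varepsilon$, while the two laws do not depend on $\varepsilon$. So they
coincide. If $t_1\ne t_2$ are proportional and $t_1'\delta=t_2'\delta$, then both lie in
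$\delta^\perp$, and we compare each with a third vector of $\delta^\perp$ not proportional to
them. Thus the law of $t'X$ has the form $\mathcal L_\delta(t'\delta,t'\Sigma t)$.

It remains to remove the index $\delta$. Let $\delta^*$ differ from $\delta$ only in coordinate
$i$. For large $L$, the matrix $M=\delta\delta'+sI+Le_ie_i'$ is admissible for both vectors.
Lemma \ref{Lone}(a) then gives
$\mathcal L_\delta(\delta_j,s)=\mathcal L_{\delta^*}(\delta_j,s)$ for $j\ne i$. By iteration,
this equality holds whenever $\delta_j=\delta_j^*$.

If $\delta_j=\delta_j^*\ne0$, rescaling $t=e_j$ yields
$\mathcal L_\delta(a,s)=\mathcal L_{\delta^*}(a,s)$ for all $a\ne0$ and $s>0$. Every
$\delta\ne0$ is linked to $(1,\dots,1)'$ in two such steps. So for $a\ne0$ the law
$\mathcal L_\delta(a,s)$ is the same for all $\delta\ne0$. This extends to $a=0$, because
$\mathcal L_\delta(\varepsilon,s+\varepsilon^2)\to\mathcal L_\delta(0,s)$ as
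$\varepsilon\to0$. To see this, consider $(t+\varepsilon u)'X$ with $t'\delta=t'\Sigma u=0$,
$u'\delta=u'\Sigma u=1$ and $t'\Sigma t=s$. Finally,
$\mathcal L_0(0,s)=\mathcal L_{e_1}(0,s)$, by taking $j=2$ above. The last assertion of the
lemma follows from the Cram\'er--Wold theorem. $\hfill\square$

\begin{lemma}\label{Lmix}
Consider an icx-monotone family of range $\rho$ in dimension $n=d+3\ge5$. Let
$0<\kappa<\sqrt\rho$ and $X=X_{\kappa e_1,I}$. Then $(X_1,\dots,X_d)'$ is a mixture of uniform
laws on spherical caps. That is, there is a random pair $(R,\tau)\in[0,\infty)\times[-1,1]$
given which it has the law of $RV^\tau$.
\end{lemma}

\noindent{\bf Proof.} By Lemma \ref{Lequiv}, $X$ is axially symmetric. By the same lemma,
$(W_\alpha,X_2,\dots,X_{n-1},\pm T_\alpha)'$ are the members of the family with second moment
$I$ and means $\kappa(e_1\cos\alpha\pm e_n\sin\alpha)$. For $0<\alpha<\pi$ and
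$g\in\mathcal G$, Lemma \ref{Lone}(c) gives $-J_g(\alpha)\le J_g(\alpha)$. Hence
$E\mathcal Ag(X_1,b_d)\ge0$ by Lemma \ref{Ltrans}.

Let $R=|(X_1,\dots,X_d)|$. Take $g=\zeta(r)h(c)/r$, with nonnegative
$\zeta\in C_c^\infty(0,\infty)$ and nonnegative $h\in C^\infty[-1,1]$. By \eqref{A}, for almost
every positive value of $R$ the conditional law $\nu$ of $X_1/R$ satisfies
\begin{equation}\label{stein}
\int\big[(d-1)c\,h(c)-(1-c^2)h'(c)\big]\,\nu(dc)\ge0 .
\end{equation}
A countable $C^1$-dense set of such $h$ shows that the exceptional set can be chosen
independently of $h$.

On $(-1,1)$ the integrand equals $-\{(1-c^2)^{(d-1)/2}h\}'/\varphi$. So $\nu/\varphi$ has a
nonnegative distributional derivative there. In other words, on $(-1,1)$ the law $\nu$ has a
nondecreasing density with respect to the law of $V_1$. Now take
$h(c)=h_0((1+c)/\varepsilon)$, where $h_0\ge0$ is smooth and compactly supported with
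$h_0(0)=1$. As $\varepsilon\to0$, the integrand in \eqref{stein} converges boundedly to
$-(d-1)1_{\{c=-1\}}$. Thus $\nu$ has no atom at $-1$.

A nondecreasing density is a superposition of indicators of intervals $[\tau,1]$, and an atom
at $1$ corresponds to $\tau=1$. So $\nu$ is a mixture of the laws of $V_1^\tau$. Axial symmetry
then determines the other coordinates. $\hfill\square$

\medskip\noindent{\bf Proof of Theorem \ref{T2}.} The equality in the statement follows from
$\rho_{d+2}/\rho_d=1-(d+1)^{-2}$.

\emph{Upper bound.} In the setting of Lemma \ref{Lmix}, we have $E[Ra_1(\tau)]=\kappa$,
$E[R^2a_2(\tau)]=1$ and $ER^2=d$. Therefore
\begin{equation}\label{deficit}
\rho_d-\kappa^2=\operatorname{Var}\big(Ra_1(\tau)\big)
+E\Big[R^2\Big\{\frac{\rho_d}d\big(2d\,a_2(\tau)-1\big)-a_1(\tau)^2\Big\}\Big].
\end{equation}
Both terms are nonnegative, the second by \eqref{cap}. Letting $\kappa^2\uparrow\rho$ gives
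$\rho\le\rho_{n-3}$.

\emph{Lower bound.} Let $\sigma$ be surface measure on $S^n$, and let
$\mathcal S=\{y\in\R^{n+1}:1-1/n\le|y|^2<1\}$. Put
\[
\beta_j=\frac n4\int_{1-1/n}^1(1-\sqrt s)^js^{(n-1)/2}\,ds,\qquad
\Lambda=\frac{\sigma-\frac n2\,1_{\mathcal S}\,dy}{|S^n|(1-\beta_0)} .
\]
Then $\beta_0\le1/4$ and $\Lambda$ has mass one. The function $\gamma$ of Section 2.3 vanishes
for $|y|\ge1$. For $|y|<1$ it is a positive multiple of
\[
1-\frac n2\int_{\max(|y|,\sqrt{1-1/n})}^1r\,dr\ \ge\ \frac34 .
\]
So Lemma \ref{Lcomp} applies.

We check that every $P_{\delta,\Omega}$ is a probability measure. Its mass is one. The matrix
$A$ has rank $n$, so it suffices to show that the orthogonal projection of
$1_{\{y_0>0\}}(\sigma-\frac n21_{\mathcal S}\,dy)$ along $\ker A$ has a nonnegative density.
Consider a line parallel to $\ker A$ that meets the unit ball in a chord of length $2h>0$. If
the chord misses the half-space $\{y_0>0\}$, the density is zero. Otherwise one of its end
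points lies in the half-space, and $\sigma$ contributes at least $1/h$. The chord meets
$\mathcal S$ in a set of length
\[
2\Big(h-\sqrt{(h^2-1/n)_+}\Big)\le\frac2{nh},
\]
so the negative part contributes at most $1/h$. This proves nonnegativity.

Let $\lambda_j=\int|y|^j\,d\Lambda$, which is positive. The first two moments of
$P_{\delta,\Omega}$ are
\[
m=\lambda_1\sqrt{\frac{\rho_{n+1}}{n+1}}\;\delta,\qquad M=\frac{\lambda_2}{n+1}\,\Omega .
\]
We therefore have an icx-monotone family of range $\rho_{n+1}\lambda_1^2/\lambda_2$. Under
$\Lambda$ the radius has negative ``variance'':
\[
\lambda_1^2-\lambda_2=\Big(\int(1-|y|)\,d\Lambda\Big)^2-\int(1-|y|)^2\,d\Lambda
\ \ge\ \frac{\beta_2}{1-\beta_0}.
\]
Since $\lambda_2\le1/(1-\beta_0)$, this gives $\lambda_1^2/\lambda_2\ge1+\beta_2$. On
$[1-1/n,1]$ we have $1-\sqrt s\ge(1-s)/2$ and $s^{(n-1)/2}\ge e^{-1/2}$. Hence
$\beta_2\ge1/(48\sqrt e\,n^2)>1/(80n^2)$. $\hfill\square$

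\subsection{Extremal families}

Identity \eqref{deficit} also determines the families that are nearly optimal.

\begin{theorem}\label{T3}
For each $n$, let $\{X^{(n)}_{m,M}\}$ be an icx-monotone family in $\R^n$ of range
$\rho^{(n)}$, and suppose that $\rho^{(n)}\to2/\pi$. Fix $p$ and
$(m,M)\in\mathcal D_p(2/\pi)$. For large $n$, take any member of the $n$th family whose first
$p$ coordinates $Y^{(n)}$ have moments $(m,M)$. Then $Y^{(n)}$ converges in law to the
skew-normal vector \eqref{SE} with $\mu=0$, $\delta=\sqrt{\pi/2}\,m$ and $\Omega=M$.
\end{theorem}

\noindent{\bf Proof.} Choose $\kappa_n>0$ with $\kappa_n^2<\rho^{(n)}$ and
$\kappa_n^2\to2/\pi$. Apply Lemma \ref{Lmix} to $X=X^{(n)}_{\kappa_ne_1,I}$, with $d=n-3$. Both
terms in \eqref{deficit} tend to zero. The first shows that $Ra_1(\tau)\to\sqrt{2/\pi}$ in
probability, so $P(\tau=-1)\to0$. For $\tau>-1$, the integrand of the second term is
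$(Ra_1(\tau))^2(\rho_dF_d(\tau)-1)$. Hence $F_d(\tau)\to\pi/2$ in probability. By the
monotonicity and the limit in Lemma \ref{Lcap}, $\sqrt d\,\tau\to0$ in probability.

Let $Z_1,Z_2$ be independent standard normal variables. Since $\sqrt d\,(V_1,V_2)$ converges in
law to $(Z_1,Z_2)$, with bounded second moments, $\sqrt d\,(V_1^\tau,V_2^\tau)$ converges in
law to $(|Z_1|,Z_2)$, and $\sqrt d\,a_1(\tau)\to\sqrt{2/\pi}$ in probability. It follows that
$R/\sqrt d\to1$ in probability. So $(X_1,X_2)$ converges in law to $(|Z_1|,Z_2)$.

For $t\in\R^p\setminus\{0\}$, put $c_n=t'm/\kappa_n$. Then $c_n\to t'\delta$, and
$c_n^2<t'Mt$ for large $n$. By Lemma \ref{Lequiv},
\[
t'Y^{(n)}\eqd c_nX_1+(t'Mt-c_n^2)^{1/2}X_2 .
\]
The right side converges in law to $t'\delta\,|Z_1|+\{t'(M-\delta\delta')t\}^{1/2}Z_2$. The
Cram\'er--Wold theorem completes the proof. $\hfill\square$

\begin{corollary}\label{C1}
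Suppose that an icx-monotone family of the same range $\rho$ is given in every dimension.
Suppose also that the first $p$ coordinates of each member have the law of the $p$-dimensional
member with the same moments. Then $\rho\le2/\pi$, with equality if and only if the families
are the skew-normal ones.
\end{corollary}

\noindent{\bf Proof.} The bound follows from Theorem \ref{T2}. If $\rho=2/\pi$, the law of
$Y^{(n)}$ in Theorem \ref{T3} does not depend on $n$, so it equals its limit. The converse was
noted in Section 2. $\hfill\square$

\section{Concluding remarks}

The limited skewness of skew-elliptical laws is essentially forced by the ordering theorems
that they satisfy. For each of the seven increasing-Hessian orders, the largest range available
in all dimensions is $2/\pi$. For the increasing convex order, leaving the skew-elliptical
class gains exactly the order $n^{-2}$.

We have not determined the constant in this $n^{-2}$ term. The proof of Theorem \ref{T1} uses
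nearly singular matrices $M$ and gives no explicit threshold for $n$. Our arguments do not
cover the upper orthant order or the linear orders that also appear in Yin (2023).

\end{document}
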